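# Manifold Regularization and the Price of Thresholding: Label Complexity and an Exact Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold assumption for classification says that labels are the sign of a function whose coefficients in the Laplacian eigenbasis decay quickly. We ask how quickly they must decay, and how many labels a given decay costs a learner who knows the manifold. For every monotone spectral penalty on every smooth closed manifold, the answer is governed by one logarithmic integral. The heat kernel penalty at time $t$ in dimension $k$ requires order $t^{-k}$ labels, the square of its effective dimension. The Poisson kernel penalty requires exponentially many in $1/t$. For weak penalties with a concave exponent we find the limit of the entire minimax learning curve. The integral is then a geodesic radius, and the risk is half the largest volume that a ball of this radius leaves uncovered. No margin condition is assumed.

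**Keywords:** manifold regularization, semi-supervised learning, minimax risk, heat kernel, propagation of smallness

## 1. Introduction

Niyogi (2013) models a classification problem on a manifold by a target $\operatorname{sign}(\sum_j\alpha_j\phi_j)$, where the $\phi_j$ are Laplacian eigenfunctions and the $\alpha_j$ decay sharply. He lists three ways to enforce the decay: band limiting, the heat kernel and the iterated Laplacian. For bandlimited targets on embedded circles, he proves that a learner who knows the manifold succeeds while every supervised learner fails. Precise results for other penalties are left to future work.

Later analyses mostly concern real-valued regression (Moscovich et al., 2017; Green et al., 2021). In the usual theory of smooth classification (Audibert and Tsybakov, 2007; Lai et al., 2024), the smooth function is $E[y|x]$, so mistakes are cheap where it is small. In Niyogi's model every sign counts equally. Where the function is tiny, even a heavily penalized high-frequency term can decide the label.

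We determine what this costs. To a penalty and a sample size $n$ we attach a length, called the *horizon*. Theorem 1 shows, for all monotone penalties, that learning succeeds when the horizon is large and is no better than guessing when it is small. Theorem 7 identifies the transition exactly for weak concave penalties. For example, on the unit sphere $S^2$ with penalty $\sum_j e^{t\sqrt{\lambda_j}}\alpha_j^2$, the minimax error is

$$\frac12\cos^2\Big(\min\Big\{\frac{t\log n}{4\pi},\frac\pi2\Big\}\Big)+o(1)\qquad\text{as }t\to0,\text{ uniformly in }n.$$

**The plan of the paper:** The rest of this section sets up the framework. Section 2 gives upper and lower bounds for arbitrary penalties, and Section 3 derives the exact curve. Section 4 proves the analytic lemma behind both upper bounds and relates it to earlier work. Section 5 concludes.

### 1.1 A Minimax Framework for Thresholded Functions

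Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $k\ge1$. Let $\mu$ be its normalized volume, $\|\cdot\|$ the norm of $L^2(\mu)$, and $B(x,\rho)$ a closed geodesic ball. Take orthonormal eigenfunctions $\Delta\phi_j=\lambda_j\phi_j$ and put $\omega_j=\sqrt{\lambda_j}$ and $\Lambda=\sqrt\Delta$. Let $P_\xi$ project onto the frequencies $\omega_j\le\xi$.

A *weight* is a nondecreasing function $w:[0,\infty)\to[0,\infty]$ with $w(0)=0$. For $f=\sum_j\alpha_j\phi_j$ and a fixed $K>1$, define

$$\|f\|_w^2=\sum_je^{2w(\omega_j)}\alpha_j^2,\qquad \mathcal F=\mathcal F(w,K)=\{f\neq0:\ \|f\|_w\le K\|f\|\}.$$

We bound a ratio because rescaling $f$ does not change its sign.

The learner knows $\mathcal M$, as it would with unlimited unlabeled data. It receives $\bar z=(x_i,\operatorname{sign}f(x_i))_{i\le n}$, with the $x_i$ drawn independently from $\mu$ and $\operatorname{sign}0=1$. The minimax risk is

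$$Q(n)=\inf_A\sup_{f\in\mathcal F}E\,\mu\{A(\bar z)\ne\operatorname{sign}f\}.$$

Learners may randomize, so $Q(n)\le1/2$. Constants may depend on $\mathcal M$, $K$ and the accuracy $\varepsilon$, but never on $w$ or $n$.

### 1.2 The Horizon of a Penalty

For $\Omega\ge1$, the horizon is

$$r(\Omega)=\frac2\pi\int_1^\infty\frac{w(\min\{\xi,\Omega\})}{\xi^2}\,d\xi .$$

A sample of size $n$ will correspond to $\Omega\asymp n^{1/k}$. With $\xi(v)=\inf\{\xi\ge1:w(\xi)\ge v\}$, Fubini's theorem gives

$$\frac\pi2\,r(\Omega)=\int_0^{w(\Omega)}\frac{dv}{\xi(v)}.\tag{1}$$

The geometry enters through

$$V(\rho)=\max_{x\in\mathcal M}\mu\{y:d(x,y)>\rho\}.$$

Geodesic spheres are null sets, so $V$ is continuous. It equals $1$ for $\rho\le0$ and decreases strictly to $0$ on $[0,\operatorname{diam}\mathcal M]$.

### 1.3 Known Results Used Below

**(A) Local Weyl law** (Hörmander, 1968). As $\Omega\to\infty$, the function $\Omega^{-k}\sum_{\omega_j\le\Omega}\phi_j^2$ converges uniformly to a positive constant.

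**(B) Finite propagation speed** (Cheeger et al., 1982). Let $\Psi$ be even, entire, of exponential type at most $T$, and bounded on $\mathbb R$. For smooth $g$, the support of $\Psi(\Lambda)g$ lies within distance $T$ of the support of $g$.

**(C) VC bounds** (see Boucheron et al., 2005). The signs of a $d$-dimensional function space have VC dimension at most $d$. Empirical risk minimization over a union of $J$ classes of VC dimension at most $d$ has expected error at most $\mathrm{opt}+CJ\sqrt{d/n}$, where $\mathrm{opt}$ is the least error in the union. For $J=1$ and $d\le n$, it is also at most $2\,\mathrm{opt}+C(d/n)\log(en/d)$.

**(D) Propagation of smallness** (Logunov and Malinnikova, 2018). Let $u(s,z)$ solve a uniformly elliptic equation $\operatorname{div}(\mathbf A\nabla u)=0$, with $\mathbf A$ symmetric and Lipschitz, in a bounded domain $O\subset\mathbb R\times\mathbb R^k$. The constants below depend on $\mathbf A$ only through its ellipticity and Lipschitz bounds.

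1. (A case of their Theorem 5.1.) Let $Y\subset O$ be compact, and let $F\subset Y\cap\{s=0\}$ have $k$-dimensional measure at least $\kappa>0$. There are $C$ and $\gamma_0\in(0,1)$, depending on $O,Y,\kappa$, such that
$$\sup_Y|\nabla u|\le C\big(\sup_F|\nabla u|\big)^{\gamma_0}\big(\sup_O|\nabla u|\big)^{1-\gamma_0}.$$
2. (Their Lemmas 5.2 and 5.3 with inequality (20); used only in Proposition 6.) Let $Y$ be the unit cube centered at $0$, and let $O$ be its dilate by a large dimensional constant. If $\sup_Y|\nabla u|=1$ and $\sup_O|\nabla u|\le e^D$ with $D\ge1$, then $\{z:(0,z)\in\frac12Y,\ |\nabla u(0,z)|<e^{-v}\}$ has measure at most $Ce^{-cv/D}$.

## 2. Label Complexity for an Arbitrary Penalty

**Theorem 1** *For every $\varepsilon>0$ there is $C$ such that the following hold for every weight $w$ and all $\Omega,n\ge1$.*

*(a) If $r(\Omega)\ge C$ and $n\ge C\Omega^k$, then $Q(n)\le\varepsilon$.*

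*(b) If $r(\Omega)\le1/C$ and $n\le\Omega^k/C$, then $Q(n)\ge\frac12-\varepsilon$.*

### 2.1 Upper Bound on $Q(n)$

If truncation changes the sign of $f$ on a large set, then $f$ is very small on that set. We spread this smallness over the manifold until it contradicts $\|f\|=1$. The tool is the following lemma, proved in Section 4.

**Lemma 2** *Fix $\varepsilon>0$ and $\beta>\pi/2$. There is $\gamma\in(0,1)$, and for each $L\ge1$ there are $a_0,C>0$, with the following property. Every set $E$ with $\mu(E)\ge\varepsilon$ contains a point $x$ such that the sets $E_R=E\cup B(x,R)$ satisfy*

$$\|g\|_{L^2(E_{R+La})}\le C\,\|g\|_{L^2(E_R)}^{\theta}\,\|e^{a\Lambda}g\|^{1-\theta},\qquad\theta=\gamma e^{-\beta L},$$

*for all $R\ge0$, all $0<a\le a_0$ and all bandlimited $g$.*

Suppose that $f\in\mathcal F$, $\|f\|=1$, $0<w(\Omega)<\infty$, and

$$\mu(E)\ge\varepsilon,\qquad\|f\|_{L^2(E)}\le Ke^{-w(\Omega)}.\tag{2}$$

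Write $[R,v]$ for the statement $\|f\|_{L^2(E_R)}\le Ke^{-v}$. Thus $[0,w(\Omega)]$ holds.

For $0<v\le w(\Omega)$, the function $g=P_{\xi(v)}f$ satisfies $\|f-g\|\le Ke^{-v}$. By Lemma 2, $[R,v]$ therefore implies

$$\|f\|_{L^2(E_{R+La})}\le Ke^{-v}+C(2Ke^{-v})^\theta\|e^{a\Lambda}g\|^{1-\theta}.$$

Put $q=\theta/4$. For any sufficiently large constant $v_*\ge1$, and for $v_*\le v\le w(\Omega)$ and $a\le a_0$, we obtain the rule

$$[R,v]\ \text{ and }\ \|e^{a\Lambda}P_{\xi(v)}f\|\le Ke^{\theta v/2}\quad\Longrightarrow\quad[R+La,\,qv].\tag{3}$$

We will iterate it with the notation

$$v_i=q^iw(\Omega),\qquad b_i=\frac{v_i}{\xi(v_i)},\qquad J=\min\{i\ge0:v_i<v_*\}.$$

**Lemma 3** *Under (2), $r(\Omega)$ is bounded by a constant.*

**Proof** Take $\beta=2$ and $L=1$, and choose $v_*$ so large that $Ke^{-qv_*}<1$. Put $a_i=\min\{a_0,\theta b_i/2\}$. Then $\|e^{a_i\Lambda}P_{\xi(v_i)}f\|\le e^{\theta v_i/2}$, so (3) gives $[\sum_{i<J}a_i,\ v_J]$.

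If $J\ge1$, then $v_J\ge qv_*$, so the final set does not carry the whole norm of $f$. Hence $\sum_{i<J}a_i\le\operatorname{diam}\mathcal M$. Also $\sum_{i\ge J}a_i\le\sum_{i\ge J}v_i\le2v_*$. Thus $\sum_{i\ge0}a_i\le C_1$ for a constant $C_1$.

At most $C_1/a_0$ indices have $a_i=a_0$. Since $b_i\le b_{i+1}/q$, every $b_i$ is at most $(2a_0/\theta)q^{-C_1/a_0}$. It follows that $b_i\le C_2a_i$ for all $i$. By (1),

$$\frac\pi2r(\Omega)\le\sum_{i\ge0}\frac{v_i}{\xi(v_{i+1})}=\frac1q\sum_{i\ge1}b_i\le\frac{C_1C_2}{q}.\qquad\blacksquare$$

**Proof of Theorem 1(a)** Let $f\in\mathcal F$ have norm one, and let $E=\{\operatorname{sign}f\ne\operatorname{sign}P_\Omega f\}$. On $E$ we have $|f|\le|f-P_\Omega f|$, so

$$\|f\|_{L^2(E)}\le Ke^{-w(\Omega)}.\tag{4}$$

If $w(\Omega)=\infty$, then $E$ is null. Otherwise Lemma 3 gives $\mu(E)<\varepsilon/2$ once $r(\Omega)$ is large enough. By (A) and (C), empirical risk minimization over signs of functions in the range of $P_\Omega$ has expected error at most $\varepsilon/2+C'\sqrt{\Omega^k/n}$. ∎

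One may take $\Omega=(n/C)^{1/k}$. This learner uses a number of eigenfunctions proportional to $n$ and does not need to know $w$.

### 2.2 Lower Bound on $Q(n)$

We build a member of $\mathcal F$ that almost vanishes outside a ball. A small random perturbation then controls the labels there.

**Construction 1.** For $h\ge0$ and $\omega>0$, let

$$\psi_{h,\omega}(\xi)=\frac{\cos\big(h\sqrt{\xi^2/\omega^2-1}\big)}{\cosh h},\qquad\zeta(x)=1-\sqrt{(1-x^2)_+}.$$

This is the classical limiting Dolph–Chebyshev filter (van der Maas, 1954). It is even, entire and of exponential type $h/\omega$. On the real line it is real and bounded in modulus by $\psi_{h,\omega}(0)=1$.

For $0\le y\le1$, the ratio $\cosh(hy)/\cosh h$ lies between $e^{-h(1-y)}$ and $2e^{-h(1-y)}$. Hence

$$|\psi_{h,\omega}(\xi)|\le2e^{-h\zeta(\xi/\omega)}\quad(\xi\ge0),\qquad\psi_{h,\omega}(\xi)\ge e^{-h\xi^2/\omega^2}\quad(0\le\xi\le\omega).\tag{5}$$

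We apply the next lemma to finite products of these filters.

**Lemma 4** *Consider a sequence of triples $(w,\Omega,n)$, with the index suppressed, such that $w\to0$ pointwise, $w(\Omega)<\infty$ and $n/\Omega^k\to0$. Let $A$ and $T$ be fixed. Suppose there are even entire functions $\Psi$, real on $\mathbb R$ and of exponential type at most $T$, such that $\Psi\to1$ pointwise on $\mathbb R$ and*

$$|\Psi(\xi)|\le Ae^{-w(\min\{\xi,\Omega\})}\qquad(\xi\ge0).\tag{6}$$

*Then $\liminf Q(n)\ge V(T)/2$.*

**Proof of Theorem 1(b)** If the statement fails, there is a sequence with $r(\Omega)\to0$, $n/\Omega^k\to0$ and $Q(n)<\frac12-\varepsilon$. For $1\le\xi\le\Omega$ we have $w(\xi)/\xi\le\frac\pi2r(\Omega)$. Thus $w(\Omega)<\infty$ and $w\to0$ pointwise. Set

$$\Psi=\prod_{1\le2^j\le\Omega}\psi_{h_j,2^j},\qquad h_j=w(\min\{2^{j+1},\Omega\}).$$

The type of $\Psi$ is at most $\sum_j2^{-j}h_j\le2\pi r(\Omega)$, which tends to zero. Bernstein's inequality then gives $\Psi\to1$ pointwise.

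For $\xi\ge1$, apply (5) to the last factor with $2^j\le\xi$. This gives (6) with $A=2$. For $\xi<1$, (6) holds as soon as $w(1)\le\log2$. Lemma 4 now applies with every $T>0$. Since $V(0)=1$, this is a contradiction. ∎

**Proof of Lemma 4** Fix $\rho>0$. Choose $x$ so that $U=\mathcal M\setminus B(x,T+\rho)$ has measure $V(T+\rho)$. Fix a smooth $g$ of norm one supported in $B(x,\rho)$, and put $f_0=P_\Omega\Psi(\Lambda)g$.

By (6) and dominated convergence, $\|f_0\|$ and $\|f_0\|_w$ both tend to $1$. By (B), $\Psi(\Lambda)g$ vanishes on $U$. Therefore

$$e^{w(\Omega)}\|f_0\|_{L^2(U)}\le A\|g-P_\Omega g\|\to0.\tag{7}$$

Let $N$ be the rank of $P_\Omega$, let $\Phi=N^{-1/2}(\phi_j)_{\omega_j\le\Omega}$, and let $Z$ be a standard Gaussian vector in $\mathbb R^N$. Fix $\sigma\in(0,1)$ with $(1+\sigma)/(1-\sigma)<K$, and draw the target

$$f=f_0+\sigma e^{-w(\Omega)}G,\qquad G=\langle Z,\Phi\rangle .$$

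We have $\|e^{-w(\Omega)}G\|_w\le\|G\|$, and $\|G\|\to1$ in probability. So $f\in\mathcal F$ with probability tending to one.

Let $\Pi$ project onto the span of $\Phi(x_1),\dots,\Phi(x_n)$. Reveal $\Pi Z$ to the learner; this determines all the labels. At an independent test point $y$, the conditional law of $e^{w(\Omega)}f(y)/\sigma$ is Gaussian, with

$$\text{mean }\ \sigma^{-1}e^{w(\Omega)}f_0(y)+\langle Z,\Pi\Phi(y)\rangle,\qquad\text{variance }\ |\Phi(y)|^2-|\Pi\Phi(y)|^2.$$

Orthonormality gives $\int|\Pi\Phi|^2d\mu\le n/N$. By (A), $n/N\to0$ and $|\Phi|\to1$ uniformly. Together with (7), this shows that on the event $y\in U$ the mean tends to $0$ and the variance to $1$, in probability.

The Bayes risk is therefore at least $\mu(U)/2-o(1)$. Subtract the probability that $f\notin\mathcal F$, and then let $\rho\to0$. ∎

### 2.3 Discussion

Theorem 1 first tells us how sharp the decay has to be.

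**Corollary 5** *If $\int_1^\infty w(\xi)\xi^{-2}d\xi=\infty$, then $Q(n)\to0$ for every $K$. If the integral is finite, then $\inf_nQ(n)\to1/2$ as $K\to\infty$.*

**Proof** In the first case $r(\Omega)\to\infty$, and Theorem 1(a) applies. In the second, let $K\ge2$ and $\tilde w=(w-\log(K/2))_+$. Then $\mathcal F(\tilde w,2)\subset\mathcal F(w,K)$. By dominated convergence, the horizon of $\tilde w$ tends to zero as $K\to\infty$, uniformly in $\Omega$. Apply Theorem 1(b) to $\mathcal F(\tilde w,2)$. ∎

On the unit circle, the class contains all half-circle labelings once $K\ge e^{w(1)}$. The supervised lower bound of Niyogi (2013, Theorem 4) then applies. His separation between the two kinds of learner thus persists for all large $K$ exactly when the integral diverges. It does not extend to thresholded Sobolev classes, although his Section 2.3 suggests that it does. It fails even for the much stronger weight $w(\xi)=\xi/\log^2(e^2+\xi)$.

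For the heat kernel penalty $\sum_je^{t\lambda_j}\alpha_j^2$ we have $r(\Omega)=t(2\Omega-1)/\pi$. Hence, as $t\to0$, **order $t^{-k}$ labels are necessary and sufficient** for any fixed error in $(0,1/2)$. The effective dimension $\operatorname{tr}e^{-t\Delta}$ is only of order $t^{-k/2}$. Beyond the threshold, convergence is fast.

**Proposition 6** *For $w(\xi)=t\xi^2/2$ with $0<t\le1$, and $m=nt^k\ge2$,*

$$Q(n)\le C\,\frac{(\log m)^{1+k/2}}{m}.$$

**Proof** Let $f\in\mathcal F$ have norm one. Put $u(s,\cdot)=\Lambda^{-1}\sinh(s\Lambda)f$, where the multiplier equals $s$ on constants. Since $\|e^{2\Lambda}f\|\le Ke^{2/t}$, the function $u$ is harmonic on $(-2,2)\times\mathcal M$. Interior estimates give $|\nabla u|\le e^{C/t}$ for $|s|\le1$. Also $|\nabla u(0,\cdot)|=|f|$.

Lemma 3, with $\Omega$ a large multiple of $1/t$, shows that $\|f\|_{L^2(E)}\ge e^{-C/t}$ on every ball $E$ of a fixed radius. Apply (D2), with $D$ of order $1/t$, in a fixed finite family of small coordinate cubes whose halves cover $\{0\}\times\mathcal M$. This gives $\mu\{|f|<e^{-v}\}\le Ce^{-ctv}$. By (4) and Chebyshev's inequality,

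$$\mu\{\operatorname{sign}f\ne\operatorname{sign}P_\Omega f\}\le Ce^{-ctv}+K^2e^{2v-t\Omega^2}.$$

The right side is at most $C/m$ for $v=C_1t^{-1}\log m$ and $\Omega=C_2t^{-1}\sqrt{\log m}$, with suitable constants. Now use the second bound in (C) with $d\asymp\Omega^k$. If $d>n$, the claim is trivial. ∎

## 3. The Exact Learning Curve

Call a finite weight *quasi-concave* if $w(\xi)/\xi$ is nonincreasing on $(0,\infty)$. Every concave weight has this property.

**Theorem 7** *For every $\varepsilon>0$ there is $\eta>0$ such that every quasi-concave weight with $w(1)\le\eta$ satisfies*

$$\sup_{n\ge1}\Big|\,Q(n)-\tfrac12V\big(r(n^{1/k})\big)\Big|\le\varepsilon .$$

A quasi-concave weight is continuous on $(0,\infty)$, so $w(\xi(v))=v$ for $w(1)<v\le w(\Omega)$. On this range $v/\xi(v)$ is nonincreasing. For all $0<v\le w(\Omega)$ it is at most $\min\{v,w(1)\}$. Since $w(\Omega')\le w(\Omega)\Omega'/\Omega$ for $\Omega'\ge\Omega$, equation (1) gives

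$$0\le r(\Omega')-r(\Omega)\le w(1)\log(\Omega'/\Omega)\qquad(1\le\Omega\le\Omega').\tag{8}$$

### 3.1 Upper Bound on $Q(n)$

Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net $\mathcal N$ of $\mathcal M$. In rule (3), $\log(1/q)=\beta L+\log(4/\gamma)$, and $\gamma$ does not depend on $L$. So we can choose $\beta$ close to $\pi/2$, and then $L$ large, to obtain

$$\frac{L}{\log(1/q)}\ge(1-\varepsilon)\frac2\pi .$$

Next choose $v_*$ so large that $Ke^{-qv_*}<|\mathcal N|^{-1/2}$. Finally choose $\eta<\min\{a_0,\varepsilon\}$ so small that $\int_0^{v_*/q}\min\{v,\eta\}\,v^{-1}dv\le\varepsilon$.

Let $f\in\mathcal F$ have norm one. Some $x_0\in\mathcal N$ satisfies

$$\|f\|_{L^2(B(x_0,\varepsilon))}\ge|\mathcal N|^{-1/2}.\tag{9}$$

Put $\rho=(1-\varepsilon)r(\Omega)-3\varepsilon$, and suppose that $\rho>0$. We claim that the set

$$E=B(x_0,\rho)\cap\{\operatorname{sign}f\ne\operatorname{sign}P_\Omega f\}$$

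has measure less than $\varepsilon$.

Suppose not. Then (2) holds by (4). For $i<J$ we have $b_i=w(\xi(v_i))/\xi(v_i)\le\eta<a_0$. Quasi-concavity gives $b_i\omega\le w(\omega)$ for $\omega\le\xi(v_i)$, so

$$\|e^{b_i\Lambda}P_{\xi(v_i)}f\|\le\|f\|_w\le K.$$

Rule (3) with $a=b_i$ therefore yields $[R,v_J]$, where $R=L\sum_{i<J}b_i$.

To bound $R$ from below, split the integral (1) at the points $v_i$. For $1\le i<J$, the interval $[v_i,v_{i-1}]$ contributes at most $b_i\log(1/q)$. The remaining interval lies in $[0,v_*/q]$ and contributes at most $\varepsilon$. Thus

$$\frac\pi2r(\Omega)\le\varepsilon+\frac{R\log(1/q)}{L},\qquad\text{and so}\qquad R\ge(1-\varepsilon)r(\Omega)-\varepsilon=\rho+2\varepsilon .$$

In particular $J\ge1$, so $v_J\ge qv_*$. The center $x$ from Lemma 2 lies in $E\subset B(x_0,\rho)$, so $B(x,R)$ contains $B(x_0,\varepsilon)$. Now $[R,v_J]$ contradicts (9). This proves the claim.

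The learner minimizes empirical risk over classifiers of the following form. On a ball $B(x_0,\rho)$ with $x_0\in\mathcal N$, the classifier is the sign of a function in the range of $P_\Omega$. Outside the ball it is constant. The better constant errs on at most half of the outside. By the claim, (A) and (C),

$$Q(n)\le\tfrac12V(\rho)+\varepsilon+C|\mathcal N|\sqrt{\Omega^k/n}.$$

If $\rho\le0$, we have $Q(n)\le\frac12V(\rho)$ trivially.

Take $\Omega=\max\{1,\delta n^{1/k}\}$, with $\delta\in(0,1)$ so small that $C|\mathcal N|\delta^{k/2}\le\varepsilon$. When $\Omega=1$ we are in the trivial case. Reduce $\eta$ so that $\eta\log(1/\delta)\le\varepsilon$. Then (8) gives, for all $n$,

$$Q(n)\le\tfrac12V\big((1-\varepsilon)r(n^{1/k})-4\varepsilon\big)+2\varepsilon .$$

The function $V$ is uniformly continuous and vanishes beyond the diameter. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

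### 3.2 Lower Bound on $Q(n)$

Suppose the lower bound fails. Then there are $\varepsilon_0>0$ and a sequence of triples $(w,n,\eta)$ with $w(1)\le\eta\to0$ and

$$Q(n)<\tfrac12V(r(n^{1/k}))-\varepsilon_0.$$

These radii are smaller than the diameter, so we may assume that $r(n^{1/k})\to\rho$. Put $\Omega=n^{1/k}/\eta$. Then $n/\Omega^k\to0$, $w\to0$ pointwise, and $r(\Omega)\to\rho$ by (8).

Fix $\varepsilon>0$ and put $c=2(1+\varepsilon)/\pi$. Direct integration gives

$$\int_0^\infty\zeta(x)\,x^{-2}\,dx=\frac\pi2.$$

By approximation with Riemann sums in $\log x$, we can fix $S>1$ and $\delta>0$ such that every two-sided geometric progression $(x_j)$ with ratio $e^{-\delta}$ satisfies

$$c\,\delta\sum_{1/S\le x_j\le S}\frac{\zeta(x_j)}{x_j}\ge1.\tag{10}$$

Define

$$\xi_j=\eta^{-1/2}e^{j\delta},\qquad h_j=c\,\delta S\,w(\xi_j),\qquad\Psi=\prod_{j\ge0,\ \xi_j\le\Omega}\psi_{h_j,S\xi_j}.$$

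We check the hypotheses of Lemma 4 for small $\eta$.

*Type.* Since $w(\xi)/\xi$ is nonincreasing, the type of $\Psi$ is at most

$$c\,\delta\sum_j\frac{w(\xi_j)}{\xi_j}\le c\int_1^\Omega\frac{w(\xi)}{\xi^2}\,d\xi\le(1+\varepsilon)r(\Omega).$$

This is eventually at most $T=(1+\varepsilon)\rho+\varepsilon$.

*Convergence to one.* A fixed $\xi\ge0$ is eventually smaller than $\xi_0$. Then (5) gives $1\ge\Psi(\xi)\ge\exp(-T\xi^2/\xi_0)$, and the right side tends to $1$.

*Decay.* Let $S^2\xi_0\le\xi\le\Omega$ and $x_j=\xi/(S\xi_j)$. The indices with $1/S\le x_j\le S$ are those with $\xi/S^2\le\xi_j\le\xi$. They all occur in the product, and there are at most $I=1+2\delta^{-1}\log S$ of them. For these indices, quasi-concavity gives $Sw(\xi_j)\ge w(\xi)/x_j$. By (5) and (10),

$$|\Psi(\xi)|\le2^I\exp\Big(-\sum_{1/S\le x_j\le S}h_j\zeta(x_j)\Big)\le2^Ie^{-w(\xi)}.$$

Eventually $\Omega\ge S^2\xi_0$. For $\xi>\Omega$, use the indices selected at $\Omega$ and the monotonicity of $\zeta$. For $\xi<S^2\xi_0$, use $|\Psi|\le1$ and $w(\xi)\le S^2\sqrt\eta\to0$. Thus (6) holds with $A=2^I$.

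Lemma 4 gives $\liminf Q(n)\ge V(T)/2$. Letting $\varepsilon\to0$ produces a contradiction, and Theorem 7 is proved. ∎

### 3.3 Discussion

In the worst case, the labels reveal the target inside one geodesic ball and say essentially nothing outside it. The limiting curve does not depend on $K$.

The table lists the number of labels needed for a fixed error $\varepsilon\in(0,1/2)$ as $t\to0$. Here $\rho_\varepsilon$ solves $V(\rho_\varepsilon)=2\varepsilon$. The third and fourth rows follow from Theorem 7, and the others from Theorem 1.

| Penalty $e^{2w(\sqrt\lambda)}$ | Real values that suffice | Labels necessary and sufficient |
|---|---|---|
| Band limit $\lambda\le1/t$ | $O(t^{-k/2})$ | $\Theta(t^{-k/2})$ |
| Heat kernel $e^{t\lambda}$ | $O(t^{-k/2})$ | $\Theta(t^{-k})$ |
| Poisson kernel $e^{t\sqrt\lambda}$ | $O(t^{-k})$ | $\exp\big((k\pi\rho_\varepsilon+o(1))/t\big)$ |
| $e^{t\sqrt\lambda/\log(e+\sqrt\lambda)}$ | $O\big(t^{-k}\log^k(1/t)\big)$ | $\exp\exp\big((\pi\rho_\varepsilon+o(1))/t\big)$ |
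| Iterated Laplacian $1+(t\lambda)^i$, $i\ge1$ | $O(t^{-k/2})$ | no finite number |

The middle column refers to estimating $f$ to a fixed relative $L^2$ error from the values $f(x_i)$. By (A), estimating the coefficients with $\omega_j\le\Omega$ by sample averages gives relative mean squared error at most $K^2e^{-2w(\Omega)}+C\Omega^k/n$.

The three penalties on Niyogi's list thus have the same regression guarantee at fixed accuracy, but three different label complexities.

## 4. The Propagation of Smallness

### 4.1 Proof of Lemma 2

**Step 1: the center.** For a small $\kappa=\kappa(\mathcal M,\varepsilon)>0$, some $x\in E$ satisfies $\mu(E\cap B(x,\rho))\ge\kappa\rho^k$ for all $0<\rho\le1$. Otherwise each $x\in E$ has a violating radius $\rho_x$. Vitali's lemma selects disjoint balls $B(x,\rho_x/5)$ whose fivefold enlargements cover $E$. Then $\varepsilon\le\kappa\sum\rho_x^k\le C\kappa$, which is false for small $\kappa$.

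With this $x$, for some $\kappa'=\kappa'(\mathcal M,\varepsilon)>0$,

$$\mu(E_R\cap B(y,a))\ge\kappa'a^k\qquad\text{for all }y\in B(x,R),\ a\le1.\tag{11}$$

Indeed, if $d(x,y)\le a/2$, the intersection contains $E\cap B(x,a/2)$. Otherwise it contains a ball of radius $a/2$ centered on a minimizing geodesic from $y$ to $x$.

**Step 2: reduction to a local inequality.** Let $u(s,\cdot)=(a\Lambda)^{-1}\sinh(sa\Lambda)g$. This function is harmonic on $\mathbb R\times\mathcal M$ when distances on $\mathcal M$ are divided by $a$. In that metric $u(0,\cdot)=0$ and $|\nabla u(0,\cdot)|=|g|$. If $g=\sum_j\alpha_j\phi_j$, then

$$\int_{\mathcal M}|\nabla u(s,\cdot)|^2d\mu=\sum_j\alpha_j^2\cosh(2sa\omega_j)\le\|e^{a\Lambda}g\|^2\qquad(|s|\le1).\tag{12}$$

It suffices to prove that, for $y\in B(x,R)$,

$$\int_{B(y,(L+1)a)}g^2\le C\Big(\int_{E_R\cap B(y,a)}g^2\Big)^{\theta}\Big(\int_{-1}^1\int_{B(y,(L+4)a)}|\nabla u|^2\Big)^{1-\theta}.\tag{13}$$

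To see this, sum (13) over a maximal $a$-separated subset of $B(x,R)$. The balls on the left cover $B(x,R+La)$, and those on the right have bounded overlap. Hölder's inequality and (12) give the required bound on $B(x,R+La)$. On $E$ the bound is immediate.

Use normal coordinates $z\mapsto\exp_y(az)$ on the cylinder $\mathcal Z=\{|s|<1,\ |z|<L+4\}$. As $a\to0$, the rescaled metric converges smoothly to the Euclidean metric, uniformly in $y$. Both sides of (13) scale equally with the measure and with $u$. We may therefore use the rescaled volume and assume $\|\nabla u\|_{L^2(\mathcal Z)}=1$. Since $u(0,\cdot)=0$, also $\|u\|_{L^2(\mathcal Z)}\le1$.

Let $\delta>0$ be any upper bound for the $L^2$ norm of $g$ on the rescaled set $E_R\cap B(y,a)$. We must show that $|g|\le C\delta^\theta$ for $|z|\le L+1$. By interior estimates we may assume that $\delta$ is small.

**Step 3: smallness on a core.** Fix $b\in(\pi/2,\beta)$, and put $s_0=\pi/(2b)<1$. By (11) and Chebyshev's inequality, $|g|\le C\delta$ on a subset of $\{|z|\le1\}$ whose measure is bounded below.

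Apply (D1) in $O=\{|s|<(1+s_0)/2,\ |z|<4\}$, where interior estimates bound $|\nabla u|$. Integrating in $s$ as well, we obtain

$$|u|+|\nabla u|\le C\delta^{\gamma_0}\quad\text{on }Y=\{|s|\le s_0,\ |z|\le3\}.\tag{14}$$

The exponent $\gamma_0$ does not depend on $L$.

**Step 4: a Carleman estimate.** Put

$$p=e^{-\beta|z|}\cos bs,\qquad\ell=\tfrac14e^{-\beta(L+1)},\qquad\mathcal D=\{|s|\le s_0,\ |z|\ge1,\ p\ge\ell\}.$$

The set $\mathcal D$ is compact in $\mathcal Z$, and $\nabla p\ne0$ on it. Let $\mathcal L=\operatorname{div}\nabla$ in the rescaled metric. We claim that there are $a_0$ and $\tau_0$ such that

$$\|e^{\tau p}F\|_{L^2}\le\|e^{\tau p}\mathcal LF\|_{L^2}\tag{15}$$

for $a\le a_0$, $\tau\ge\tau_0$ and all smooth $F$ supported in the interior of $\mathcal D$.

First compute in the Euclidean metric, with $\nu=\nabla p/|\nabla p|$:

$$\nabla^2p(\nabla p,\nabla p)=p\,e^{-2\beta|z|}\big[\beta^4\cos^2bs+(2\beta^2-b^2)b^2\sin^2bs\big]\ge\beta^2p\,|\nabla p|^2.$$

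The Hessian of $p$ is block diagonal. Its block in the $(s,|z|)$ plane has trace $(\beta^2-b^2)p$. Its remaining eigenvalues equal $-\beta p/|z|\ge-\beta p$. So for unit vectors $X\perp\nu$,

$$\nabla^2p(X,X)+\nabla^2p(\nu,\nu)\ge\min\{\beta^2-b^2,\ \beta^2-\beta\}\,\ell=:2c_1>0.$$

Set $m=\nabla^2p(\nu,\nu)-c_1$. By compactness there are $C_1,c_2>0$ such that, on $\mathcal D$ and for all vectors $X$,

$$\begin{aligned}\nabla^2p(X,X)+m|X|^2+C_1\langle X,\nabla p\rangle^2&\ge c_2|X|^2,\\ \nabla^2p(\nabla p,\nabla p)-m|\nabla p|^2&\ge c_2.\end{aligned}\tag{16}$$

After halving $c_2$, these inequalities also hold in the rescaled metric for all small $a$.

Put $H=e^{\tau p}F$. Then $e^{\tau p}\mathcal LF=\mathsf SH+\mathsf AH$, where

$$\mathsf S=\mathcal L+\tau^2|\nabla p|^2,\qquad\mathsf A=-\tau(2\nabla p\cdot\nabla+\mathcal Lp).$$

Integration by parts gives the two identities

$$2\langle\mathsf SH,\mathsf AH\rangle=4\tau\!\int\nabla^2p(\nabla H,\nabla H)+4\tau^3\!\int\nabla^2p(\nabla p,\nabla p)H^2-\tau\!\int(\mathcal L^2p)H^2,$$

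$$\int m|\nabla H|^2=\tau^2\!\int m|\nabla p|^2H^2-\int mH\,\mathsf SH+\frac12\int(\mathcal Lm)H^2.$$

Also $\|\nabla p\cdot\nabla H\|\le\|\mathsf AH\|/(2\tau)+C\|H\|$, with norms now taken in $L^2(\mathcal D)$. Combining these with (16),

$$\begin{aligned}\|\mathsf SH+\mathsf AH\|^2\ge{}&\|\mathsf SH\|^2+\|\mathsf AH\|^2+4c_2\tau^3\|H\|^2\\&-C\big(\tau\|H\|\,\|\mathsf SH\|+\tau^{-1}\|\mathsf AH\|^2+\tau\|H\|^2\big).\end{aligned}$$

For large $\tau$ the right side is at least $\|H\|^2$. This proves (15).

**Step 5: conclusion.** Choose a smooth cutoff $\chi$, supported in the interior of $\mathcal D$, that equals $1$ on $\mathcal D\cap\{|z|\ge2,\ p\ge2\ell\}$. Since $u$ is harmonic, $\mathcal L(\chi u)=2\nabla\chi\cdot\nabla u+u\mathcal L\chi$. This is supported in $Y\cup\{p\le2\ell\}$.

Let $\mathcal D'=\mathcal D\cap\{|z|\ge2,\ p\ge3\ell\}$. From (14), (15) and $p\le1$,

$$e^{3\ell\tau}\|u\|_{L^2(\mathcal D')}\le C\big(e^\tau\delta^{\gamma_0}+e^{2\ell\tau}\big).$$

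Take $e^\tau=\delta^{-\gamma_0}$, which is allowed because $\delta$ is small. Together with (14), this gives $\|u\|_{L^2(Y\cup\mathcal D')}\le C\delta^{\gamma_0\ell}$.

On $\{0\}\times\{|z|\le L+1\}$ we have $p\ge4\ell$, so $Y\cup\mathcal D'$ contains a fixed neighborhood of this set. Interior estimates now give $|g|=|\nabla u(0,\cdot)|\le C\delta^{\gamma_0\ell}$ there. This proves (13) with $\theta=\gamma_0\ell$, that is, with $\gamma=\gamma_0e^{-\beta}/4$. ∎

### 4.2 Quasi-analyticity Interpreted

The integral in Corollary 5 is the classical one that decides whether a function with a rapidly decaying spectrum can vanish on a large set (Ingham, 1934; for the theorems of Levinson and Beurling, see Koosis, 1988). Multiplying filters of small exponential type, as in Section 2.2, is Ingham's idea. In one dimension, Bang's bound on the number of zeros of a quasi-analytic function (see Nazarov et al., 2004) already points to learnability for regular weights.

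Lemma 3 is a quantitative statement of Beurling's type. Related estimates are due to Jaye and Mitkovski (2022) in Euclidean space, and to Bhowmik and Pradhan (2026) on manifolds that are themselves quasi-analytic. Harmonic extension of eigenfunction sums comes from Jerison and Lebeau (1999), and Burq and Moyano (2023) combined it with (D1) for bandlimited functions. Step 4 is the standard commutator method for Carleman estimates. Its weight is suggested by the Phragmén–Lindelöf theorem in a strip.

Uniqueness estimates with unspecified constants cannot locate a learning curve. Theorem 7 depends on two exact constants agreeing: the rate $\pi/2$ approached in Lemma 2, and the integral $\int_0^\infty\zeta(x)x^{-2}dx=\pi/2$ of Construction 1.

## 5. Conclusions

The number of labels needed under the manifold assumption is set by the horizon of the penalty, and it can far exceed the effective dimension. This gives matching orders for the heat kernel, a necessary and sufficient decay condition, and an exact limiting learning curve for weak quasi-concave weights.

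The results concern a known manifold and unrestricted computation. They do not say how many unlabeled points would replace knowledge of the manifold, and we do not claim that the logarithm in Proposition 6 is sharp. The hard targets are extremely small on much of the manifold, so a margin condition would exclude them. Our bounds measure what spectral decay guarantees by itself.
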